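# Finite-Sample Inference for Quantile Regression with Interactive Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct confidence sets for the slope of a panel quantile regression with interactive fixed effects that have correct coverage in finite samples. Coverage requires conditionally independent outcomes and known bounds on the number of factors $r$ and on the size of the parameters. It requires no condition on densities, moments or factor strength. Let $n=N\wedge T$, with $N$ and $T$ polynomially related. If the error densities happen to be regular and the covariates are far from low rank, a set computed by exhaustive search has diameter at most $n^{-3/4}$, up to logarithms. A semidefinite relaxation has diameter at most $n^{-(r+2)/(2r+2)}$ and runs in polynomial time when $r$ and the number of covariates are fixed. When $N\asymp T$, no valid set improves on the exponent $3/4$ at a regular interior law with fewer than $r$ factors, so the relaxation is minimax optimal up to logarithms for $r=1$. For every $r\ge2$, a low-degree lower bound gives evidence that $3/4$ is unattainable in polynomial time.

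## 1 Introduction

A conditional quantile restriction leaves the shape of the outcome distribution free. In a cross section, inference can share this freedom, because the signs of the errors have a known law (Chernozhukov, Hansen and Jansson, 2009). Panels with interactive fixed effects are harder. The conditional quantile is $X_{it}'\beta+L_{it}$, and the nuisance parameter $L$ is an $N\times T$ matrix of rank at most $r$.

Feng (2019) estimates this model by nuclear norm penalization. His rate is $n^{-1/2}$ up to logarithms, where $n=N\wedge T$, and he needs neither smooth densities nor strong factors. He leaves inference open. This paper asks how precise inference can be when its validity may not rely on any property of the densities or on the strength of the factors.

We require finite-sample coverage under every law with independent outcomes, bounded parameters and at most $r$ factors. We measure precision at regular laws, where the densities are bounded, and are positive and Hölder continuous at the quantile. We take $r$ and the number of covariates as fixed, and the covariates as far from low rank. For $N\asymp T$ and up to logarithms, the findings are as follows.

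1. The minimax diameter is $n^{-3/4}$. The lower bound holds at every regular interior law with fewer than $r$ factors, Gaussian laws included.
2. A semidefinite program attains $n^{-1/2-1/(2r+2)}$ in polynomial time. This beats the nuclear norm rate for every $r$ and is optimal for $r=1$.
3. For $r\ge2$ and at $L=0$, low-degree statistics cannot solve the testing problem that a diameter polynomially below $n^{-1/2-2/(2r+5)}$ would solve. This barrier is polynomially larger than $n^{-3/4}$.

The main difficulty is that a valid procedure cannot linearize the signs. It must instead check that no low-rank matrix makes a false slope pass a sign test. We treat each loading and each factor as a label, which turns the check into a constraint satisfaction problem. A random matrix inequality shows that relaxing this problem costs only the square root of the number of labels. A second difficulty is that the densities may differ arbitrarily across cells, with one observation per cell. We handle this by building instruments sequentially.

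This paper adds to the literature on panel quantile regression. Ando and Bai (2020), Chen, Dolado and Gonzalo (2021) and Belloni et al. (2023) study quantile models with factors. Wang, Su and Zhang (2022) obtain asymptotic inference after nuclear norm regularization, assuming strong factors, smooth densities and a factor structure in the covariates. Chiang et al. (2026) give asymptotic inference with additive two-way effects. Khan and Tamer (2026) study identification with fixed $T$. We know of no earlier finite-sample confidence set with a rate guarantee under interactive effects.

The closest work on weak factors concerns mean regression. Armstrong, Weidner and Zeleneev (2022) obtain asymptotically valid intervals from weights with a small spectral norm, and our instruments adapt that idea. Zhu (2019) derives lower bounds from undetectable factors. Our lower bound also hides a change in the densities. Its exponent is that of the remainder in Bahadur (1966).

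We borrow several other tools. Choosing a test on one part of the sample follows Wasserman, Ramdas and Balakrishnan (2020). The instruments use matrix exponential weights (Tsuda, Rätsch and Warmuth, 2005). The relaxation is the basic semidefinite program for constraint satisfaction (Raghavendra, 2008), and its analysis is in the spirit of spectral refutation (Allen, O'Donnell and Witmer, 2015). The computational bound uses the framework of Hopkins (2018) and Kunisky (2024). Its hidden oscillation is inspired by Bruna et al. (2021).

Section 2 defines the model and the sets. Section 3 explains the proof strategy, Section 4 states the results, and Section 5 concludes. Appendix A covers implementation and Appendix B contains the proofs.

### Notation

Let $n=N\wedge T$, $m=N\vee T\ge8$ and $\ell=\log m$. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and maximum norms. For vectors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $\ell_1$ norm. The entrywise product is $\circ$, and $X\cdot b=\sum_jX_jb_j$.

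Constants $c,C>0$ depend only on $u,p,r,\alpha$, the confidence level and the constants in the assumptions. Both $x\lesssim y$ and $x=\tilde O(y)$ mean $x\le C\ell^Cy$. The abbreviation w.p.a.1 means with probability approaching one, uniformly over the laws considered.

## 2 The Model and the Confidence Sets

Fix $u\in(0,1)$ and condition on the covariates and the fixed effects. The covariate matrices $X_1,\dots,X_p$ are scaled so that $\|X_j\|_\infty\le1$.

**Assumption 1.** The $Y_{it}$ are independent. For known $1\le r\le n$ and $\alpha\ge1$, there are $\beta$ and $L$ with $|\beta|_1\le\alpha$, $\|L\|_\infty\le\alpha$ and $\operatorname{rank}L\le r$ such that $q=X\cdot\beta+L$ satisfies
$$\mathbb P(Y_{it}<q_{it})\le u\le \mathbb P(Y_{it}\le q_{it})\quad\text{for all }i,t.$$

The bound on $L$ is of the kind used by Feng (2019). Outcomes may be discrete, heavy-tailed and differently distributed in every cell. A random set $\mathcal C$ is *valid* at level $1-a$ if $\mathbb P(\beta\in\mathcal C)\ge1-a$ whenever Assumption 1 holds. Our construction has four parts.

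**The pilot.** Draw independent Bernoulli$(1/\ell)$ variables $\omega_{it}$. Let $(\hat\beta,\tilde L)$ minimize
$$\sum_{i,t}\omega_{it}\rho_u(Y_{it}-X_{it}'b-M_{it})+\ell\sqrt m\,\|M\|_*$$
over $|b|_1\le\alpha$ and $\|M\|_\infty\le\alpha$, where $\rho_u$ is the check function. This is Feng's estimator on a subsample. Let $\hat L$ be a best rank-$r$ approximation of $\tilde L$. Put
$$\hat q=X\cdot\hat\beta+\hat L,\qquad R=Y-\hat q,\qquad \mathcal V=\{(i,t):\omega_{it}=0\}.$$

**The instruments.** Appendix A constructs matrices $A^1,\dots,A^p$ with entries in $\{-1,0,1\}$ that vanish outside $\mathcal V$. They are *predictable*: the cells of $\mathcal V$ are put in random order, and each entry depends on outcomes only through pilot cells and earlier cells.

**The labels.** Write the singular value decomposition as $\hat L_{it}=\sum_{k\le r}\sigma_kU_{ik}V_{tk}$, with $U'U=NI_r$ and $V'V=TI_r$. For $\epsilon>0$ and $\xi,\zeta\in\mathbb R^r$, define
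$$\Delta_{it}(\xi,\zeta)=\epsilon\sum_{k:\sigma_k>2\epsilon}\Big(\xi_kV_{tk}+U_{ik}\zeta_k+\frac{\epsilon}{\sigma_k}\xi_k\zeta_k\Big)+\sum_{k:\sigma_k\le2\epsilon}\big(\epsilon\xi_k\zeta_k-\sigma_kU_{ik}V_{tk}\big).\tag{2.1}$$
This is a bilinear form of norm at most $2\epsilon$ in $(U_i,\xi)$ and $(V_t,\zeta)$. Define the sizes
$$s_i(\xi)^2=1+|U_i|^2+|\xi|^2,\qquad s'_t(\zeta)^2=1+|V_t|^2+|\zeta|^2.$$

**Lemma 1.** *If $\operatorname{rank}L\le r$ and $\|L-\hat L\|_F\le\epsilon\sqrt{NT}$, there are $\xi_i,\zeta_t\in\mathbb R^r$ with $L_{it}-\hat L_{it}=\Delta_{it}(\xi_i,\zeta_t)$, $\sum_is_i^2\le22rN$ and $\sum_ts_t'^2\le22rT$.*

*Proof.* See Appendix B.1.

Although $L-\hat L$ may have rank $2r$, each row and column needs only $r$ unknown coordinates.

Let $\gamma=m^{-2}/(p+76\alpha r)$ and $\mathcal X=\{\xi\in\gamma\mathbb Z^r:|\xi|^2\le22rm\}$. A *labeling* assigns an element of $\mathcal X$ to every row and column. A *pseudo-labeling* consists of a unit vector $x_0$ and vectors $x_{i\xi},y_{t\zeta}$, for $\xi,\zeta\in\mathcal X$, such that:

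- for each $i$, the $x_{i\xi}$ are mutually orthogonal and sum to $x_0$;
- for each $t$, the $y_{t\zeta}$ are mutually orthogonal and sum to $x_0$;
- all inner products $\langle x_{i\xi},y_{t\zeta}\rangle$ are nonnegative.

In each cell these inner products form a probability distribution on $\mathcal X^2$, with marginals $|x_{i\xi}|^2$ and $|y_{t\zeta}|^2$. We write $\tilde{\mathbb E}$ for its expectation. A labeling is the special case of point masses.

**The tests.** A *candidate* is a pair $(\epsilon,\beta')$ with $\epsilon\in\{2^kn^{-1/2}:k\ge0\}$, $\epsilon\le4\alpha$, $\beta'\in\hat\beta+\gamma\mathbb Z^p$ and $|\beta'-\hat\beta|_1\le\epsilon$. It proposes the quantile $\hat q_{it}+d_{it}$, where
$$d_{it}(\xi,\zeta)=X_{it}'(\beta'-\hat\beta)+\Delta_{it}(\xi,\zeta).$$
To allow for ties and rounding, define the weighted score
$$\psi_{it}(w,d)=\begin{cases}w\,(u-1\{R_{it}\le d+1/m\}),&w\ge0,\\ w\,(u-1\{R_{it}<d-1/m\}),&w<0.\end{cases}$$
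With $c_a^2=\frac12\log((2p+1)/a)$, consider the constraints
$$\sum_i\tilde{\mathbb E}s_i^2\le22rN,\qquad\sum_t\tilde{\mathbb E}s_t'^2\le22rT,\qquad\sum_{i,t}\tilde{\mathbb E}s_i^2s_t'^2\le(22r)^2NT,\tag{C1}$$
$$\sum_{i,t}\tilde{\mathbb E}\big[(\hat q_{it}+d_{it})^21\{|\hat q_{it}+d_{it}|>3\alpha\}\big]\le1,\tag{C2}$$
$$\epsilon^2NT\le8\sum_{i,t}\tilde{\mathbb E}\Delta_{it}^2+8NT|\beta'-\hat\beta|_1^2+9m,\tag{C3}$$
$$\sum_{\mathcal V}\tilde{\mathbb E}\psi_{it}(-d_{it},d_{it})\le3c_a\epsilon\sqrt{NT},\tag{C4}$$
$$\sum_{\mathcal V}\tilde{\mathbb E}\psi_{it}(\pm A^j_{it},d_{it})\le c_a\sqrt{NT}\quad\text{for every $j$ and both signs.}\tag{C5}$$
The first three say that the proposal is admissible and at distance about $\epsilon$ from the pilot. The last two are sign tests.

Let $\mathcal C^{\rm ex}$ be the union of the $\ell_1$ balls of radius $1/m$ around $\beta'$, over the candidates for which some labeling satisfies (C1)–(C5). Define $\mathcal C^{\rm sdp}$ in the same way with pseudo-labelings. Then $\mathcal C^{\rm ex}\subseteq\mathcal C^{\rm sdp}$.

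## 3 Preview of the Results and Proof Strategy

Coverage follows from Lemma 1 and Hoeffding's inequality. The next two assumptions are used only to study the size of the sets.

**Assumption 2.** The error $Y_{it}-q_{it}$ has distribution function $F_{it}$ and density $f_{it}\le\bar f$. Moreover, $f_{it}(0)\ge2\underline f>0$ and $|f_{it}(y)-f_{it}(0)|\le\bar f|y|^{1/2}$ for all $y$.

We call such laws *regular*. They satisfy $f_{it}\ge\underline f$ on $[-\delta,\delta]$ for a constant $\delta\in(0,1)$. Let $f$ denote the matrix $(f_{it}(0))$.

**Assumption 3.** (i) $n\to\infty$ and $m\le n^{C_0}$, with $p,r,\alpha$ fixed. (ii) There is $\kappa>0$ such that, whenever $\|M\|_*\le n^{1/4}\sqrt{NT}|b|_1$, at least $\kappa NT$ cells satisfy $|X_{it}'b+M_{it}|\ge\kappa|b|_1$.

Part (ii) plays the role of restricted strong convexity. For all $b$ and $M$ it implies
$$\sqrt{NT}|b|_1\le\kappa^{-3/2}\|X\cdot b+M\|_F+n^{-1/4}\|M\|_*.\tag{3.1}$$

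*Remark 1.* Part (ii) holds w.p.a.1 if $X_{it}$ is an arbitrary array plus independent centered vectors $E_{it}$ whose covariances are bounded below. To see this, take $|b|_1=1$ and let $M^\circ$ be $M$ truncated entrywise to $[-1,1]$. The contraction inequality gives $\sup|\langle E\cdot b,M^\circ\rangle|=O_p(NTn^{-1/4})$. Hence $\langle E\cdot b,X\cdot b+M^\circ\rangle\ge cNT$ uniformly. The claim follows because $|E_{it}'b|\le2$ and $|X_{it}'b+M^\circ_{it}|\le2\wedge|X_{it}'b+M_{it}|$.

The proof has two steps. First, (C4) forces $\epsilon\lesssim n^{-1/2}$. Second, (C5) bounds $|\beta'-\beta|_1$ by a polynomially small fraction of $\epsilon$. The next four lemmas supply the ingredients.

**Lemma 2.** *Under Assumptions 1–3, w.p.a.1, $\|\hat L-L\|_F+\sqrt{NT}|\hat\beta-\beta|_1\lesssim\sqrt m$.*

**Lemma 3.** *Let $\tau=\sqrt{NT}n^{-1/4}$. Under Assumptions 1–3, w.p.a.1, for all $j$ and all $k\ne j$,*
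$$\langle A^j\circ f,X_j\rangle\ge cNT/\ell,\qquad\|A^j\circ f\|\lesssim\tau,\qquad|\langle A^j\circ f,X_k\rangle|\lesssim\sqrt{NT}\,\tau.$$

Thus each instrument is nearly orthogonal to all low-rank matrices under the unknown weights $f$, although $f$ itself cannot be estimated consistently.

The next lemma measures the cost of the relaxation.

**Lemma 4.** *Let $G_{it}$ be independent centered $J\times J$ matrices whose entries are bounded by $B$ and have variance at most $\sigma^2$. Reveal them in a fixed order, and let $w_{it}\in[-1,1]$ be predictable. With probability at least $1-\eta$,*
$$\Big|\sum_{i,t,k,k'}w_{it}G_{it}(k,k')\langle x_{ik},y_{tk'}\rangle\Big|\le C\log\frac{mJ}{\eta}\,\big(\sigma\sqrt{mJ}+BJ\big)\Big(\sum_{i,k}|x_{ik}|^2\sum_{t,k'}|y_{tk'}|^2\Big)^{1/2}$$
*for all vectors such that the $x_{ik}$ are orthogonal for each $i$ and the $y_{tk'}$ are orthogonal for each $t$.*

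Entries within one $G_{it}$ may be arbitrarily dependent. The spectral norm of the block matrix $(G_{it})$ can then be of order $\sigma\sqrt m\,J$, so orthogonality saves a factor $\sqrt J$.

Let $\chi_{it}(d)=1\{R_{it}\le d\}-1\{R_{it}\le0\}$, and let $W_{it}$ be $R_{it}$ truncated to $[-1,1]$. For cells in $\mathcal V$, let $\bar\chi_{it}(d)$ and $\bar g_{it}(d)$ be the means of $\chi_{it}(d)$ and $W_{it}\chi_{it}(d)$ given the pilot.

**Lemma 5.** *Under Assumptions 1–3, the following hold w.p.a.1 for all $j$, all candidates, all pseudo-labelings satisfying (C1), and all functions $d^*_{it}(\xi,\zeta)$ with $|d^*_{it}-d_{it}|\le1/m$:*
$$\Big|\sum_{\mathcal V}\tilde{\mathbb E}[W_{it}\chi_{it}(d^*_{it})-\bar g_{it}(d_{it})]\Big|\le C\epsilon^2NT/\ell+\tilde O(\epsilon\sqrt{NTm}),\tag{3.2}$$
$$\Big|\sum_{\mathcal V}A^j_{it}\tilde{\mathbb E}[\chi_{it}(d^*_{it})-\bar\chi_{it}(d_{it})]\Big|\lesssim NT\epsilon\,n^{-1/(2r+2)}.\tag{3.3}$$
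*For labelings, the right side of (3.3) can be replaced by $NT\epsilon\,n^{-1/4}$.*

*Proofs of Lemmas 2–5.* See Appendix B.1.

The exponent comes from a simple balance. Rounding labels to relative precision $1/K$ costs $\epsilon/K$ per cell. It leaves $J\approx K^r$ labels, with increments of variance $\epsilon/K$. Lemma 4 then charges $(\epsilon K^{r-1}/n)^{1/2}$ per cell. At $\epsilon=n^{-1/2}$, the two costs agree when $K=n^{1/(2r+2)}$.

## 4 Main Results and Their Consequences

**Theorem 1.** *(i) Under Assumption 1, $\mathbb P(\beta\in\mathcal C^{\rm sdp})\ge\mathbb P(\beta\in\mathcal C^{\rm ex})\ge1-a$.*

*(ii) Under Assumptions 1–3, w.p.a.1,*
$$\sup_{\beta'\in\mathcal C^{\rm ex}}|\beta'-\beta|_1\lesssim n^{-3/4},\qquad\sup_{\beta'\in\mathcal C^{\rm sdp}}|\beta'-\beta|_1\lesssim n^{-\frac{r+2}{2r+2}}.$$

*Proof.* See Appendix B.2.

Neither set uses the constants in Assumptions 2 and 3. The singular values of $L$ are unrestricted. This matters when the rank changes with the quantile level, as Feng (2019) allows, because a factor that fades out continuously is weak at nearby levels. Appendix A shows that $\mathcal C^{\rm sdp}$ can be computed in time $m^{O(r+p)}$.

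*Remark 2.* Suppose Assumption 1 holds at each level in a set $\mathcal U$ of at most $m^C$ quantile levels. Replacing $a$ by $a/|\mathcal U|$ gives simultaneous coverage. Since then $c_a=O(\sqrt\ell)$, part (ii) still holds at each level where Assumptions 2 and 3 do.

### 4.1 On the Optimal Diameter

**Theorem 2.** *Let $P$ satisfy Assumptions 1 and 2, with $\operatorname{rank}L\le r-1$ and $|\beta|_1\vee\|L\|_\infty\le\alpha/2$. For every $\eta>0$ there is $c>0$ such that, for all large $NT$, every valid set satisfies*
$$P\big(\operatorname{diam}\mathcal C\ge c(NT)^{-3/8}\big)\ge1-2a-\eta.$$

*Proof.* See Appendix B.3.

When $N\asymp T$ and $a<1/2$, Theorems 1 and 2 show that the minimax exponent over regular laws is $3/4$. For $r=1$ it is attained in polynomial time.

The proof uses coverage only at laws whose densities are within a factor of two of those of $P$. These laws satisfy Feng's density assumption. Hence a post-penalization interval of length $O((NT)^{-1/2})$ at such a $P$ cannot be uniformly valid under that assumption. This does not contradict asymptotic results that assume smooth densities and strong factors.

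### 4.2 On the Cost of Computation

A statistic has *coordinate degree* at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ outcomes. The class includes polynomials of degree $D$ in arbitrary bounded cellwise transformations of the data. Let $e_1$ be the first unit vector in $\mathbb R^p$.

**Theorem 3.** *Fix $r\ge2$ and $\eta>0$, and let $N\asymp T\to\infty$. Let $P$ satisfy Assumptions 1 and 2 with $L=0$ and $|\beta|_1\le\alpha/2$. There are $c>0$, a number*
$$b\asymp n^{-\frac12-\frac2{2r+5}-\eta},$$
*and a mixture $Q$ of laws satisfying Assumption 1 with slope $\beta+be_1$, such that*
$$|\mathbb E_Q\varphi-\mathbb E_P\varphi|\le o(1)\sqrt{\operatorname{Var}_P\varphi}$$
*uniformly over all $\varphi$ of coordinate degree at most $n^c$.*

*Proof.* See Appendix B.4.

Suppose a valid set had diameter below $b$ w.p.a.1 under $P$. Checking whether it contains $\beta+be_1$ would then distinguish $P$ from $Q$, with both error probabilities at most $a+o(1)$. Theorem 3 shows that low-degree statistics cannot separate these laws. This is standard evidence of hardness, but it is not a lower bound for all polynomial-time algorithms.

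The exponents of $1/n$ compare as follows.

| $r$ | Attained in polynomial time | Low-degree barrier | Minimax |
|---|---|---|---|
| 1 | $3/4$ | none | $3/4$ |
| 2 | $2/3$ | $13/18$ | $3/4$ |
| 3 | $5/8$ | $15/22$ | $3/4$ |

## 5 Concluding Remarks

Finite-sample inference under interactive fixed effects needs no assumption on densities or factor strength. At regular laws it can be more precise than the nuclear norm error bound, even in polynomial time.

Three limitations remain. For $r\ge2$, the two computational exponents both equal $1/2+\Theta(1/r)$, but they do not coincide. The statistical bounds match only when $N\asymp T$. Finally, the semidefinite programs are very large, and we make no claim about their practical performance.

## Appendix A Implementation

**The instruments.** Fix $j$. For an $N\times T$ matrix $G$, let $\mathcal H(G)$ be block diagonal, with blocks
$$\begin{pmatrix}0&G\\G'&0\end{pmatrix}\qquad\text{and}\qquad\pm\langle G,X_k\rangle/\sqrt{NT}\quad(k\ne j).$$
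Let $\mathcal H^*$ be the adjoint map. Put
$$\tau=\sqrt{NT}n^{-1/4},\qquad\Lambda=n^{1/4}\sqrt{NT}/\ell^3,\qquad\hat f_{it}=\tfrac{\sqrt n}2\,1\{|R_{it}|\le n^{-1/2}\}.$$
Let $c_1,c_2,\dots$ be a uniformly random ordering of $\mathcal V$, common to all $j$. Let $E_c$ be the indicator matrix of cell $c$. Starting from $G_0=0$, for $l\le|\mathcal V|\wedge NT/\ell$ set
$$\varrho_l=\frac{\exp(\mathcal H(G_{l-1})/\tau)}{\operatorname{tr}\exp(\mathcal H(G_{l-1})/\tau)},\qquad Z_l=X_j-\Lambda\mathcal H^*(\varrho_l),$$
$$A^j_{c_l}=\operatorname{sign}(Z_{l,c_l}),\qquad G_l=G_{l-1}+A^j_{c_l}\hat f_{c_l}E_{c_l}.$$
All other entries of $A^j$ are zero.

**Computation.** There are $m^{O(p)}$ candidates. For each, the constraints are linear in the Gram matrix of $m^{O(r)}$ vectors, so they define a bounded semidefinite program.

Exact solutions are unnecessary. A solver may also accept candidates that become feasible when one is added to each right side in (C1)–(C5). This only enlarges the set and does not affect the proof of Theorem 1(ii). Likewise, the pilot objective need only be minimized to within one. Counting singular value decompositions and matrix exponentials at their usual cost, the total time is $m^{O(r+p)}$.

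## Appendix B Proofs

We use the matrix Freedman inequality (Tropp, 2011). Suppose $Z_k$ are $d_1\times d_2$ martingale differences with $\|Z_k\|\le B$, and both $\sum_k\mathbb E_{k-1}Z_kZ_k'$ and $\sum_k\mathbb E_{k-1}Z_k'Z_k$ have norm at most $v$. Then
$$\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2v+2Bx/3}\Big).\tag{B.1}$$

### B.1 Proofs of the Lemmas

#### Proof of Lemma 1

In this proof, divide $L$ and $\hat L$ by $\sqrt{NT}$ and normalize $U,V$ to have orthonormal columns. Let $U_1,\Sigma_1,V_1$ correspond to the $k$ singular values above $2\epsilon$. Let $P_U,P_V$ project onto the orthogonal complements of $U_1,V_1$.

Put $E=L-\hat L$ and $S=U_1'LV_1=\Sigma_1+U_1'EV_1$. Since $\|E\|_F\le\epsilon$, we have $\|S^{-1}\|\le1/\epsilon$ and $\|\Sigma_1S^{-1}\|\le2$. Define
$$\Xi_1=EV_1/\epsilon,\qquad Z_1'=\Sigma_1S^{-1}U_1'EP_V/\epsilon.$$
Then $\|\Xi_1\|_F\le1$, $\|Z_1\|_F\le2$, and
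$$LV_1S^{-1}U_1'L=(U_1\Sigma_1+\epsilon\Xi_1)(V_1'+\epsilon\Sigma_1^{-1}Z_1').$$
The remainder is the Schur complement
$$L-LV_1S^{-1}U_1'L=P_ULP_V-P_UEV_1S^{-1}U_1'EP_V.$$
It has rank at most $r-k$ and Frobenius norm at most $(2\sqrt r+2)\epsilon$. Write it as $\epsilon\Xi_2Z_2'$, where both factors have $r-k$ columns, $\|\Xi_2\|_F^2\le r$ and $\|Z_2\|_F^2\le16r$.

Take $\xi_i$ and $\zeta_t$ to be the rows of $\sqrt N(\Xi_1,\Xi_2)$ and $\sqrt T(Z_1,Z_2)$. Expanding gives (2.1). The size bounds follow from $1+r+4+16r\le22r$. ∎

#### Proof of Lemma 2

For a feasible deviation $(b,M)$ from $(\beta,L)$, put $D=X\cdot b+M$ and $g=\|M\|_*+\sqrt{NT}|b|_1$. Let $\mathcal L(b,M)$ be the change in the unpenalized objective. Since $\|D\|_\infty\le4\alpha$,
$$\mathbb E\mathcal L=\frac1\ell\sum_{i,t}\int_0^{D_{it}}(F_{it}(y)-u)\,dy\ge\frac c\ell\|D\|_F^2.$$

Let $\lambda=\ell\sqrt m$ and $x=\ell^3\sqrt m$. An $N\times T$ Rademacher matrix has expected norm at most $C\sqrt m$. Symmetrization and contraction therefore give $\mathbb E\sup_{g\le x}|\mathcal L-\mathbb E\mathcal L|\le C\sqrt m\,x$. So the supremum is at most $\lambda x/2$ w.p.a.1.

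Split $M$ into its part orthogonal to the row and column spaces of $L$ and a remainder of rank at most $2r$. This gives
$$\|L+M\|_*-\|L\|_*\ge\|M\|_*-2\sqrt{2r}\|M\|_F.$$

Suppose the minimizer has $g>x$. By convexity, some feasible deviation with $g=x$ does not increase the objective. For this deviation, (3.1) yields
$$\frac c\ell\|D\|_F^2+\frac{\lambda x}2\le\lambda\big(2\sqrt{2r}\|M\|_F+\sqrt{NT}|b|_1\big)\le C\lambda\big(\|D\|_F+n^{-1/4}x\big).$$
Hence $x\le C\lambda\ell$, which is false for large $n$. Finally, $\|\hat L-L\|_F\le2\|\tilde L-L\|_F$. ∎

Except in the proof of coverage, the upper-bound arguments below condition on the mask and the pilot outcomes. We work on the event that
$$\|\hat L-L\|_F+\sqrt{NT}|\hat\beta-\beta|_1\lesssim\sqrt m,\qquad\sum\omega_{it}\le2NT/\ell,\qquad\|(\omega_{it}-1/\ell)_{i,t}\|\lesssim\sqrt m.\tag{B.2}$$
It holds w.p.a.1 by Lemma 2 and (B.1), and it implies $\|\hat q-q\|_F\lesssim\sqrt m$.

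#### Proof of Lemma 3

Write $A=A^j$, and let $G$ be the last iterate in Appendix A. The spectrum of $\mathcal H(G)$ is symmetric, and $\|\hat f_c\mathcal H(E_c)\|\le\tau$. At each step, apply the Golden–Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ and the bound $e^x\le1+x+x^2$ for $|x|\le1$. Summing gives
$$\frac{\|\mathcal H(G)\|}\tau\le\log(N+T+2p)+\frac1\tau\sum_lA_{c_l}\hat f_{c_l}\mathcal H^*(\varrho_l)_{c_l}+\frac1{\tau^2}\sum_l\hat f_{c_l}^2\operatorname{tr}\big(\varrho_l\mathcal H(E_{c_l})^2\big).$$

Given the past, $c_l$ is uniform on at least $NT/2$ cells. Also, $\sum_c\mathcal H(E_c)^2\preceq mI$ and $\mathbb E\hat f_c^2\le\bar f\sqrt n/2$. The last term thus has mean at most $\bar f/\ell$. Since $\Lambda\tau=NT/\ell^3$, w.p.a.1,
$$\langle G,X_j\rangle-\Lambda\|\mathcal H(G)\|\ge\sum_l\hat f_{c_l}|Z_{l,c_l}|-CNT/\ell^2.\tag{B.3}$$

By duality, $Z_l=X\cdot b+M$ with $b_j=1$ and $\|M\|_*\le\Lambda$. Assumption 3 gives at least $\kappa NT$ cells with $|Z_{l,c}|\ge\kappa$. By (B.2), only $o(NT)$ cells are pilot cells, have been used already, or have $|\hat q_c-q_c|>\delta/2$. Hence $\hat f_{c_l}1\{|Z_{l,c_l}|\ge\kappa\}$ has conditional mean at least $\kappa\underline f/2$. Its conditional variance is at most $C\sqrt n$.

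By Chebyshev's inequality, the right side of (B.3) exceeds $cNT/\ell$ w.p.a.1. By Markov's inequality, $\langle G,X_j\rangle\le\sum_l\hat f_{c_l}\le NT$ w.p.a.1. Therefore
$$\langle G,X_j\rangle\ge cNT/\ell,\qquad\|\mathcal H(G)\|\le NT/\Lambda=\ell^3\tau.$$

It remains to replace $G=A\circ\hat f$ by $A\circ f$. Given the ordering, $A\circ(\hat f-\mathbb E\hat f)$ is a martingale with increments at most $\sqrt n$ and variation at most $Cm\sqrt n=C\tau^2$. By (B.1), its spectral norm is $\tilde O(\tau)$ and its inner products with the $X_k$ are $\tilde O(\sqrt{NT}\tau)$.

For the bias, Assumption 2 gives
$$\sum_{\mathcal V}(\mathbb E\hat f_{it}-f_{it}(0))^2\le C\sum_{i,t}\big(n^{-1/2}+|\hat q_{it}-q_{it}|\big)\lesssim\tau^2.$$
So the bias obeys the same two bounds. The lemma follows because $\sqrt{NT}\tau=NTn^{-1/4}$. ∎

#### Proof of Lemma 4

Let $v=mJ\sigma^2$ and define
$$P_i=I+\frac1v\sum_t\mathbb EG_{it}G_{it}',\qquad Q_t=I+\frac1v\sum_i\mathbb EG_{it}'G_{it}.$$
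Their diagonal entries are at most 2. Let $\tilde G$ be the $NJ\times TJ$ matrix with blocks $w_{it}P_i^{-1/2}G_{it}Q_t^{-1/2}$. These blocks are martingale differences of norm at most $BJ$.

The row variation is block diagonal. Since $Q_t\succeq I$, its $i$th block is at most
$$P_i^{-1/2}\Big(\sum_t\mathbb EG_{it}G_{it}'\Big)P_i^{-1/2}\preceq vI.$$
The column variation is bounded in the same way. By (B.1), $\|\tilde G\|\le C\log(mJ/\eta)(\sqrt v+BJ)$ with probability at least $1-\eta$.

Stack the vectors as the rows of matrices $x$ and $y$. Let $P$ and $Q$ be block diagonal with blocks $P_i$ and $Q_t$. The sum to be bounded is at most $\|\tilde G\|\,\|P^{1/2}x\|_F\|Q^{1/2}y\|_F$. By orthogonality,
$$\|P^{1/2}x\|_F^2=\sum_{i,k}P_i(k,k)|x_{ik}|^2\le2\sum_{i,k}|x_{ik}|^2,$$
and likewise for $y$. ∎

#### Proof of Lemma 5

Condition also on the ordering of $\mathcal V$.

*Size classes.* For powers of two $s$ and $s'$, call a row label active if $s\le s_i<2s$, and a column label active if $s'\le s_t'<2s'$. There are $O(\ell^2)$ pairs $(s,s')$. Put $H=\epsilon ss'$, and let $\Pi_{it}$ be the probability under $\tilde{\mathbb E}$ that both labels are active.

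By (C1), the total mass of active row labels is at most $CN/s^2$, and that of active column labels is at most $CT/s'^2$. The entry $\Pi_{it}$ is the inner product of the sums of the active vectors of row $i$ and column $t$. Hence
$$\|\Pi\|_*\le\frac{C\sqrt{NT}}{ss'},\qquad\sum_{s,s'}(ss')^2\sum_{i,t}\Pi_{it}\le CNT.\tag{B.4}$$

*Chaining.* Fix $(s,s')$ and $K=2^{l_*}\le n^{1/4}$. For $0\le l\le l_*$, round active labels toward zero onto the grids $s2^{-l}\mathbb Z^r$ and $s'2^{-l}\mathbb Z^r$. Each rounded label takes at most $J_l=C2^{rl}$ values and determines the coarser ones.

Let $d^l$ be $d$ evaluated at the rounded labels, and put $d^{-1}=0$. By bilinearity and $1/m\le\epsilon/K$,
$$|d^l-d^{l-1}|\le CH2^{-l},\qquad|d-d^{l_*}|\vee|d^*-d^{l_*}|\le C_1H/K.$$

Let $g$ denote either $\chi_{it}$ or $W_{it}\chi_{it}$, and let $g^\circ=g-\mathbb Eg$. Set $B=1$ in the first case and $B=CH$ in the second. All arguments of $g$ are $O(H)$, so its jump within their range is at most $B$. Hence
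$$\Big|g(d^*)-\mathbb Eg(d)-\sum_{l=0}^{l_*}\big[g^\circ(d^l)-g^\circ(d^{l-1})\big]\Big|\le B\,1\{|R_{it}-d^{l_*}|\le C_1H/K\}+CBH/K.$$
Center the indicator, which adds another $CBH/K$.

Each centered term at level $l$ is a $J_l\times J_l$ array, and these arrays are independent across cells. Their entries are bounded by $CB$ and have variance at most $CB^2(1\wedge H2^{-l})$. Summing the vectors that share a rounded label preserves orthogonality.

Apply Lemma 4 with a union bound over the polynomially many candidates, classes and levels. The weights are $A^j_{it}$ for the increments in (3.3), and the indicator of $\mathcal V$ otherwise. W.p.a.1, each centered term contributes
$$\lesssim\frac{B\sqrt{NT}}{ss'}\Big(\sqrt{m(1\wedge H2^{-l})2^{rl}}+2^{rl}\Big).\tag{B.5}$$

*Proof of (3.2).* Take $K\asymp\ell$. Then (B.5) is $\tilde O(\epsilon\sqrt{NTm})$. By (B.4), the terms $CBH/K$ sum to at most $C\epsilon^2NT/\ell$.

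*Proof of (3.3).* With $B=1$, the total is
$$\lesssim NT\Big(\frac\epsilon K+\sqrt{\frac{\epsilon K^{r-1}}n}+\frac{K^r}n\Big).$$
Take $K\asymp n^{1/(2r+2)}$. Since $K^{r+1}/n\le Cn^{-1/2}\le C\epsilon$, all three terms in parentheses are $O(\epsilon/K)$.

*Labelings.* At each level there are at most $(J_l+1)^{N+T}$ rounded labelings, counting "inactive" as a label. Those allowed by (C1) have at most $CNT/(ss')^2$ active cells. The scalar case of (B.1) and a union bound replace (B.5) by $\tilde O(\sqrt{m\epsilon NT}+m)$. Taking $K\asymp n^{1/4}$ gives $\tilde O(NT\epsilon n^{-1/4})$. ∎

### B.2 Proof of Theorem 1

**Part (i).** Condition on the mask, the pilot outcomes and the ordering. Let
$$\epsilon_0=|\beta-\hat\beta|_1\vee\frac{\|L-\hat L\|_F}{\sqrt{NT}}\le2\alpha.$$
Take the smallest admissible $\epsilon\ge\epsilon_0$, so that $\epsilon^2\le4\epsilon_0^2+1/n$.

Round $\beta-\hat\beta$ and the labels of Lemma 1 toward zero. This gives a candidate $(\epsilon,\beta')$ and a labeling, neither of which depends on the outcomes in $\mathcal V$. By the choice of $\gamma$, each of
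$$|\beta'-\beta|_1,\qquad\|\hat L+\Delta-L\|_\infty,\qquad\|\hat q+d-q\|_\infty$$
is at most $1/m$. Hence (C1)–(C3) hold, and $\|d\|_F\le3\epsilon\sqrt{NT}$.

For predictable $w$, Assumption 1 implies that $\psi_{it}(w,d_{it})$ has nonpositive conditional mean. It lies in a predictable interval of length $|w|$. By the Azuma–Hoeffding inequality, each of the $2p+1$ inequalities in (C4) and (C5) fails with probability at most $e^{-2c_a^2}=a/(2p+1)$. This proves (i).

**Part (ii).** Let $\hat S_{it}=(u-1\{R_{it}\le0\})1\{(i,t)\in\mathcal V\}$. By (B.1) and (B.2), w.p.a.1,
$$\|\hat S\|\lesssim\sqrt m,\qquad|\langle\hat S,X_j\rangle|\lesssim\sqrt{NTm},\qquad|\langle A^j,\hat S-\mathbb E\hat S\rangle|\lesssim\sqrt{NT}.\tag{B.6}$$
Work on this event and those of Lemmas 3 and 5. Almost surely, no $R_{it}$ in $\mathcal V$ equals any of the finitely many thresholds used in the tests.

Take any candidate and pseudo-labeling satisfying (C1)–(C5). Put
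$$b=\beta'-\beta,\qquad D=\hat q+d-q,\qquad M=\hat L-L+\tilde{\mathbb E}\Delta,\qquad\mathcal D^2=\sum_{i,t}\tilde{\mathbb E}D_{it}^2.$$
Then $\tilde{\mathbb E}D=X\cdot b+M$.

For any functions $\phi_i$ and $\phi_t'$, the entries $\tilde{\mathbb E}\phi_i(\xi)\phi'_t(\zeta)$ are inner products of the vectors $\sum_\xi\phi_i(\xi)x_{i\xi}$ and $\sum_\zeta\phi'_t(\zeta)y_{t\zeta}$. The matrix they form therefore has nuclear norm at most $(\sum_i\tilde{\mathbb E}\phi_i^2\sum_t\tilde{\mathbb E}\phi_t'^2)^{1/2}$. By (2.1), (C1), (B.2) and $\epsilon\ge n^{-1/2}$,
$$\|\tilde{\mathbb E}\Delta\|_*+\|M\|_*+\mathcal D+\sqrt{NT}|b|_1\lesssim\epsilon\sqrt{NT}.\tag{B.7}$$

*Step 1: $\epsilon\lesssim n^{-1/2}$.* By (3.1), (B.7) and Jensen's inequality, $NT|b|_1^2\le C\mathcal D^2+o(\epsilon^2NT)$. Substituting $\Delta=D-X\cdot b-(\hat L-L)$ into (C3) gives $\epsilon^2NT\le C\mathcal D^2+\tilde O(m)$.

When $|\hat q_{it}+d_{it}|\le3\alpha$, we have $D_{it}^2\le C(d_{it}^2\wedge1)+C(\hat q_{it}-q_{it})^2$. By (C2), the remaining labels contribute $O(1)$ to $\mathcal D^2$. Thus
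$$\epsilon^2NT\le C\sum_{i,t}\tilde{\mathbb E}(d_{it}^2\wedge1)+\tilde O(m).\tag{B.8}$$

Consider first the pilot cells. On a size class, $d^2\wedge1\le C(H^2\wedge H)$. Write $\omega_{it}=1/\ell+(\omega_{it}-1/\ell)$. Then (B.2) and (B.4) give
$$\sum_{i,t}\omega_{it}\tilde{\mathbb E}(d_{it}^2\wedge1)\le C\epsilon^2NT/\ell+\tilde O(\epsilon\sqrt{NTm}).\tag{B.9}$$

For cells in $\mathcal V$,
$$\bar g_{it}(d)\ge c(d^2\wedge1)-C(\hat q_{it}-q_{it})^2.\tag{B.10}$$
If $|\hat q_{it}-q_{it}|\le\delta/2$, this follows from the lower bound on the density. Otherwise the right side is nonpositive for large $C$, while $\bar g_{it}\ge0$.

With $d^*=d-\operatorname{sign}(d)/m$,
$$\psi_{it}(-d,d)=-d\hat S_{it}+d\chi_{it}(d^*)\ge-d\hat S_{it}+W_{it}\chi_{it}(d^*)-2/m.$$
By (C4), (B.6) and (B.7), $\sum_{\mathcal V}\tilde{\mathbb E}W_{it}\chi_{it}(d^*_{it})\lesssim\epsilon\sqrt{NTm}$. By (3.2) and (B.10), the sum $\sum_{\mathcal V}\tilde{\mathbb E}(d_{it}^2\wedge1)$ then obeys the same bound as (B.9).

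Now (B.8) reads $\epsilon^2NT\le C\epsilon^2NT/\ell+\tilde O(\epsilon\sqrt{NTm})$. Hence $\epsilon\lesssim n^{-1/2}$.

*Step 2: the slope.* Let $\theta=1/(2r+2)$ for pseudo-labelings and $\theta=1/4$ for labelings. For a suitable $d^*$ within $1/m$ of $d$,
$$\psi_{it}(\pm A^j_{it},d)=\pm A^j_{it}\big(\hat S_{it}-\chi_{it}(d^*)\big).$$
Also, $\mathbb E\hat S_{it}-\bar\chi_{it}(d_{it})=u-F_{it}(D_{it})$. Using both signs in (C5), together with Lemma 5 and (B.6), we get
$$\Big|\sum_{\mathcal V}A^j_{it}\tilde{\mathbb E}[F_{it}(D_{it})-u]\Big|\lesssim NTn^{-1/2-\theta}.$$

Assumption 2 gives $|F_{it}(D)-u-f_{it}(0)D|\le\bar f|D|^{3/2}$. By Hölder's inequality,
$$\sum_{i,t}\tilde{\mathbb E}|D_{it}|^{3/2}\le(NT)^{1/4}\mathcal D^{3/2}\lesssim NTn^{-3/4}.$$
Therefore $|\langle A^j\circ f,X\cdot b+M\rangle|\lesssim NTn^{-1/2-\theta}$.

By Lemma 3 and (B.7), the matrix $M$ and the coordinates $b_k$ with $k\ne j$ contribute $\tilde O(\tau\epsilon\sqrt{NT})=\tilde O(NTn^{-3/4})$. The coefficient of $b_j$ is at least $cNT/\ell$. Hence $|b_j|\lesssim n^{-1/2-\theta}$ for every $j$. The radius $1/m$ is of smaller order. ∎

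### B.3 Proof of Theorem 2

Let $\epsilon=c_1(NT)^{-1/4}$ and $b=\epsilon^{3/2}$. In each cell put $x=bX_{1,it}$, and drop the cell index from $F$ and $f$.

Let $G$ be continuous and zero outside $(-\delta,\delta)$. Take it linear between the knots $-\delta$, $x-\epsilon$, $x+\epsilon$ and $\delta$, with
$$G(x+\epsilon)=u-F(x+\epsilon),\qquad G(x-\epsilon)=F(x-\epsilon)-u.$$
Both values are $O(\epsilon)$. By Assumption 2, their difference is $-2f(0)x+O(\epsilon^{3/2})=O(\epsilon^{3/2})$. So $|G'|\le C\epsilon^{1/2}$ on the middle piece and $|G'|\le C\epsilon$ elsewhere.

It follows that $F\pm G$ are distribution functions with $u$-quantiles $x\pm\epsilon$. Their densities are within a factor of two of $f$, and
$$h_{it}:=\int G'^2/f\le h:=C\epsilon^2.$$

Draw independent random signs $\xi_i,\zeta_t$, and give $Y_{it}-q_{it}$ the distribution $F+\xi_i\zeta_tG$. Given the signs, Assumption 1 holds with parameters $(\beta+be_1,L+\epsilon\xi\zeta')$. The resulting mixture $Q$ satisfies
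$$1+\chi^2(Q,P)=\mathbb E\prod_{i,t}(1+\xi_i\zeta_th_{it})\le\mathbb E\exp\Big(h\sum_i\xi_i\sum_t\zeta_t\Big)\le(1-h^2NT)^{-1/2}.$$
For the first inequality, every monomial in the signs has nonnegative mean, so each $h_{it}$ may be raised to $h$. For the second, sums of independent signs are sub-Gaussian.

For small $c_1$, the total variation distance is at most $\eta$. Validity gives $P(\beta\in\mathcal C)\ge1-a$ and $P(\beta+be_1\in\mathcal C)\ge1-a-\eta$. On the intersection of these events, the diameter is at least $b$. ∎

### B.4 Proof of Theorem 3

For a bipartite graph $\Gamma$, let $\nu(\Gamma)$ be the largest order of a square submatrix of its biadjacency matrix that can be permuted to triangular form with nonzero diagonal.

**Lemma B.1.** *Let $\Gamma$ be a connected bipartite graph with $v$ vertices, $k$ edges and minimum degree at least two. If $\Gamma$ is not a four-cycle and $r\ge2$, then*
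$$k+2r\nu(\Gamma)\ge(r+5/2)(v-k/2).$$

*Proof.* Deleting a non-isolated vertex and all its neighbors lowers $\nu$ by at least one. Indeed, that vertex and one neighbor extend any triangular submatrix of the remaining graph.

We first show that $\Phi:=\sum_z(\deg z\wedge2)-k\le4\nu$ in every bipartite graph. Delete a vertex of least positive degree $d$, together with its neighbors. These vertices and the $d$ edges among them account for a drop in $\Phi$ of at most $(d\wedge2)+d$.

Every other deleted edge ends at a surviving vertex. A survivor that loses $j$ edges lowers its own term by at most $j$, and by at most $j-1$ if its degree was at least three. If $d\le2$, the total drop is therefore at most 4. If $d\ge3$, at least $d-1$ survivors are affected, so the drop is at most 3. Induction proves the claim. For $\Gamma$, it gives
$$2\nu\ge v-k/2.\tag{B.11}$$

Suppose $\Gamma$ is not a cycle. It has $v_3\le2(k-v)$ vertices of degree at least three, and their total degree is $2(k-v)+2v_3$. Deleting them leaves at most $3(k-v)$ disjoint paths. A path on $l$ vertices has $2\nu\ge l-1$. Hence
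$$2\nu\ge v-5(k-v).\tag{B.12}$$
Adding $r-1/2$ times (B.11) to one half of (B.12) gives the lemma.

A cycle with $v\ge6$ has $k=v$ and $2\nu\ge v-2$, which suffices when $r\ge2$. ∎

*The mixture.* Put
$$\epsilon=n^{-1/2-\eta},\qquad M=\lceil n^{2/(2r+5)}/\epsilon\rceil,\qquad K=M\epsilon,\qquad b=c_1/M.$$
Let the coordinates of $\xi_i,\zeta_t\in\mathbb R^r$ be independent copies of $2\varsigma+\sum_{j\ge2}\upsilon_j/j^2$. Here $\varsigma$ is a random sign and the $\upsilon_j$ are uniform on $[-1,1]$, all independent. Each coordinate has mean zero, a bounded density and modulus in $[1,3]$.

The characteristic function of a coordinate is $\cos(2z)\prod_{j\ge2}\operatorname{sinc}(z/j^2)$. Since $|\operatorname{sinc}z|\le e^{|\operatorname{Im}z|}(1\wedge|z|^{-1})$, its modulus is at most $Ce^{-c\sqrt{|z|}}$ when $|\operatorname{Im}z|\le1$. By Cauchy's estimate, every monomial $\mu$ of degree $l$ satisfies
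$$|\mathbb E\,\mu(\xi)e^{\mathrm iz'\xi}|\le C\,l!\,e^{-c\sqrt{|z|}},\qquad z\in\mathbb R^r.\tag{B.13}$$

In cell $(i,t)$, put $\Delta=\epsilon\xi_i'\zeta_t$ and $x=bX_{1,it}$. Let $\phi$ be a fixed Lipschitz function that equals one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Define
$$w(y)=\phi\Big(\frac y{20r\epsilon}\Big)\big(F(y)-u-f(0)(y-x)\big),$$
$$G(y)=-f(0)\Delta\,\phi(y/\delta)-\frac{w(y)}M\sum_{z=M+1}^{2M}\cos\big(2\pi z(y-x-\Delta)\big).$$
Then $(F+G)(x+\Delta)=u$.

Since $r\ge2$, we have $M\epsilon^{3/2}\to0$. So $|w|\le Cb$ and $|w'|\le Cb/\epsilon$, and therefore $|G'|\le\underline f/2$ for small $c_1$ and large $n$. Thus $F+G$ is a distribution function. Give $Y_{it}-q_{it}$ this distribution. Given $(\xi,\zeta)$, Assumption 1 holds with slope $\beta+be_1$. Let $Q$ be the mixture.

*The expansion.* The likelihood ratio in cell $c$ is $1+h_c$, where
$$h_c=G'/f=\Delta_ch_{c,0}+\sum_{M<|z|\le2M}e^{-2\pi\mathrm iz\Delta_c}h_{c,z}.$$
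The functions $h_{c,z}$ do not depend on $(\xi,\zeta)$ and have mean zero under $P$. In $L^2(P)$ we have $\|h_{c,0}\|\le C$. Parseval's identity and the bounds on $w$ and $w'$ give
$$\Big\|\sum_{z\ne0}a_zh_{c,z}\Big\|^2\le CM^{-2}\sum_z|a_z|^2.\tag{B.14}$$

For a set $E$ of cells, let $h_E=\mathbb E_{\xi,\zeta}\prod_{c\in E}h_c$. These functions are orthogonal and sum to $dQ/dP$. Those with $|E|>D$ are orthogonal to every statistic of coordinate degree at most $D$. By the Cauchy–Schwarz inequality, it suffices to show that
$$\sum_{1\le|E|\le D}\|h_E\|^2\to0\quad\text{for }D=n^{c_2}\text{ with $c_2>0$ small}.\tag{B.15}$$

View $E$ as a bipartite graph with $k$ edges and $v$ vertices. Expand the product by splitting $E$ into $E_0$ and $E_1$, of sizes $k_0$ and $k_1$. Edges in $E_0$ take the linear term of $h_c$, and edges in $E_1$ take the oscillating terms. The bound (B.14) tensorizes, so
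$$\|h_E\|^2\le C^k\sum_{(E_0,E_1)}M^{-k_1}\operatorname{avg}_z|a(z)|^2,\qquad a(z)=\mathbb E\prod_{E_0}\Delta_c\prod_{E_1}e^{-2\pi\mathrm iz_c\Delta_c}.\tag{B.16}$$
The average is over all frequencies with $M<|z_c|\le2M$.

Let $\Omega_c=z_c/M$ on $E_1$ and $\Omega_c=0$ elsewhere. Integrating out the rows with (B.13) gives
$$|a(z)|\le(CD)^k\epsilon^{k_0}\,\mathbb E_\zeta\prod_i\exp\Big(-c\Big|K\sum_t\Omega_{it}\zeta_t\Big|^{1/2}\Big).\tag{B.17}$$
The same bound holds with rows and columns exchanged.

*Negligible terms.* If some vertex meets exactly one edge of $E_1$, then (B.17) or its transpose contains a factor $e^{-c\sqrt K}$. All such terms sum to at most $\exp(CD\ell-c\sqrt K)$, which tends to zero when $c_2<1/(2r+5)$. If some vertex meets no edge of $E_1$ and exactly one edge of $E_0$, then $a(z)=0$.

We may therefore assume that $E_1$ has minimum degree at least two. We may also assume that every vertex outside $E_1$ meets at least two edges of $E_0$, so there are at most $k_0$ such vertices.

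*The remaining terms.* The expectation in (B.17) factors over the components $\Gamma$ of $E_1$. For one component, keep only the rows of a largest triangular submatrix and integrate over its columns. The corresponding submatrix of $\Omega$ has determinant of modulus at least one. The factor is thus at most $(CK^{-r})^{\nu(\Gamma)}$.

For a four-cycle we may also integrate over both columns. Its factor is at most
$$CK^{-r}\big(1\wedge(K|\det\Omega_\Gamma|)^{-r}\big).$$
The determinant is affine in one entry, with slope of modulus at least one. That entry ranges over a grid of spacing $1/M\le1/K$. So the average squared factor is at most $CK^{-2r-1}$.

Set $g_\Gamma=2r+1$ for four-cycles and $g_\Gamma=2r\nu(\Gamma)$ otherwise. By Lemma B.1, and directly for four-cycles,
$$k_\Gamma+g_\Gamma\ge(r+5/2)(v_\Gamma-k_\Gamma/2).$$
Since $1/M=\epsilon/K$ and $K^{r+5/2}\ge n$, each remaining term of (B.16) satisfies
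$$n^vM^{-k_1}\operatorname{avg}_z|a(z)|^2\le(CD^2)^k(n\epsilon^2)^{k_0}n^{-\eta k_1}\prod_\Gamma n^{v_\Gamma-k_\Gamma/2}K^{-k_\Gamma-g_\Gamma}\le(CD^2n^{-\eta})^k.$$

There are at most $(Cn)^v(4D^2)^k$ edge sets with given $v$ and $k$. Each has $2^k$ splittings, and $v\le2k$. The sum in (B.15) is therefore at most
$$o(1)+\sum_{k\ge1}(CD^4n^{-\eta})^k,$$
which tends to zero if also $c_2<\eta/4$. ∎
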